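# Folded Rankings: The Limit of the Most Probable Sequence of a Restricted Markov Tree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A restricted Markov tree can aggregate ballots by counting short windows of adjacent candidates and then repeatedly selecting the most frequent available successor. We study which ranking results from unlimited complete ballots. Under every Mallows model the result is a *folded* ranking: it runs from the best candidate to the worst, and then lists any candidates it skipped in reverse order. With dispersion $q$, a tree of order $k$ recovers the true ranking for every number $m$ of candidates if and only if $q+q^{k+1}\le1$. It does so for every $q$ if and only if $m\le k+5$. We bound the location of the fold for all parameters. For fixed $k$ and $q=e^{-\beta/m}$, the fraction of inverted pairs tends to $1/4$, whatever the constant $\beta>0$. The same fraction arises for Gaussian random utilities with fixed noise and means evenly spaced in a fixed interval. These results correct two published consistency claims. The Mallows results rest on an exact formula for the probability that given candidates appear consecutively on a ballot.

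## 1. INTRODUCTION

When agents must agree on an ordering of some alternatives, their ballots can be viewed as noisy observations of a correct ranking. A basic requirement of an aggregation method is then *consistency*: with enough ballots, it should return that ranking. Many familiar voting rules meet this requirement under standard noise models [3].

Doucette and Cohen [4] proposed treating ballots as sequences. Their *restricted Markov tree* of order $k$ predicts each candidate from the $k$ candidates before it, excluding those already ranked. It can complete partial ballots, as in [5]. It also supplies an aggregate ranking, its *most probable sequence* (MPS), by making the likeliest prediction at every step. Theorems 2 and 3 of [4] state that the MPS is consistent for Mallows models and for Gaussian random utility models with equal variances.

However, the tree pools its observations over all positions of the ballot, and this introduces a bias. A run of poor candidates usually occurs near the end of a ballot, where the worst candidates are concentrated. Its most frequent successor may therefore be much worse than the next candidate in the true order.

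We ask which ranking the tree actually selects, given unlimited complete ballots. For Mallows models we determine the shape of this ranking, give sharp conditions for it to be correct, and find the asymptotic size of its error for fixed $k$ as $m\to\infty$ and $q\to1$. For Gaussian utilities we determine it when the noise is large, and asymptotically when there are many evenly spaced candidates. Both consistency claims fail for every order $k\ge1$.

## 2. BACKGROUND

We label the candidates $1,\dots,m$ in their true order, with $1$ the best. In a *Mallows model* [8], a ballot $\tau$ has probability proportional to $q^{\operatorname{inv}(\tau)}$. Here $q=e^{-\phi}\in(0,1)$, and $\operatorname{inv}(\tau)$ is the number of inverted pairs, or Kendall distance to the true ranking. In a *Gaussian random utility model* (RUM) [11], the candidates receive independent normal utilities with means $\eta_1>\dots>\eta_m$ and standard deviation $\sigma$. The ballot lists them by decreasing utility.

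The closest work is [4]. Its proof for Mallows models is deferred to a technical report, which we have not seen. Its printed proof for RUMs treats the initial positions, where no pooling occurs, and its conclusion is correct for those positions. Duchin and Tapp [6] recently studied first-order succession counts as a means of generating and completing ballots. Their results concern generated profiles and repeated retraining, rather than recovery of a true ranking.

Pinsky [9] and Rybarczyk [10] study when consecutive *values* occupy consecutive positions in a Mallows permutation. Comparing successors requires arbitrary values. Bufetov and Chen [2] give a product formula for arbitrary values at given neighbouring positions, under a Mallows measure on permutations of $\mathbb Z$. Our Theorem 1 is a counterpart for finite ballots, summed over positions. The paired factors in its denominator also occur in their formula. Its numerator accounts for the two ends of the ballot and is the source of the bias. We also use classical sign-change arguments from total positivity [7].

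## 3. MODEL

### 3.1 Formal Description of the Limit

We use the training procedure of [4, Section 3.1], with independent complete ballots. The first $k$ predictions are learned from counts of ballot prefixes. Later predictions are learned from counts of *windows* of $k+1$ adjacent candidates, wherever they occur. (The implementation described in [4, Section 4] uses windows of length $k$, which shifts the order by one.)

For a sequence $W$ of distinct candidates, let $N(W)$ be the probability that it occurs as a window. Given a *context* $S$ of $k$ candidates, the learned probability of $c$ converges to a quantity proportional to $N(S,c)$. A fixed Dirichlet prior does not affect this limit.

In both families, exchanging an inverted pair strictly increases the probability of a ballot. For Mallows models it reduces the number of inversions, and for RUMs exchanging the two utilities increases their density. Hence the likeliest continuation of the *prefix* $1,\dots,j$ is $j+1$, and the MPS eventually begins with $1,\dots,k$. This settles $m\le k+1$, so we assume $m\ge k+2$ throughout.

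Call a ranking $\pi$ a **limiting sequence** if it begins with $1,\dots,k$ and each later entry $\pi_{j+1}$ maximizes $N(\pi_{j-k+1},\dots,\pi_j,c)$ over the *available* (not yet listed) candidates $c$. Ties may be broken arbitrarily. By the strong law of large numbers, almost surely the MPS is a limiting sequence for all sufficiently large samples. The tree is thus consistent if the identity is the only limiting sequence, and inconsistent if the identity is not one.

Say that a function has *type* $(+,-)$ if it is not almost everywhere zero, and is nonnegative to the left and nonpositive to the right of some $x_0\in[-\infty,\infty]$. The following facts are standard [7]. Integrals are assumed to converge.

**LEMMA 1.** *Let $f$ have type $(+,-)$.*

*(a) If $\int f\ge0$ and $\rho$ is positive and strictly decreasing, then $\int f\rho>0$.*

*(b) If $g$ is positive and strictly log-concave, then $\int f(x)g(x-c)\,dx\ge0$ implies $\int f(x)g(x-c')\,dx>0$ for all $c'<c$.*

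PROOF. For finite $x_0$ we have $\int f\rho>\rho(x_0)\int f$, and the other cases of (a) are immediate. For (b), use $\rho(x)=g(x-c')/g(x-c)$. □

We also use the versions of (a) obtained by reflecting $x$ or negating $f$.

### 3.2 Window Probabilities

Sections 3.2–3.4 concern Mallows models. Write
$$\operatorname{ch}(y)=\cosh(\phi y/2),\qquad \operatorname{sh}(y)=\sinh(\phi y/2),\qquad \operatorname{th}(y)=\tanh(\phi y/2),$$
and define
$$P(x)=\prod_{j=1}^k\operatorname{ch}(x-j)\operatorname{ch}(x-m-1-j),\qquad g(y)=\frac1{\operatorname{ch}(y)\operatorname{ch}(y-1)}.$$
The function $P$ is strictly log-convex and $g$ is strictly log-concave.

**THEOREM 1.** *Let $W$ be a sequence of $k+1$ distinct candidates whose members, when sorted, are $w_1<\dots<w_{k+1}$. Under a Mallows model,*
$$N(W)=Z\,q^{\operatorname{inv}(W)}\int_{-\infty}^{\infty}P(x)\prod_{i=1}^{k+1}g(x-w_i-i+1)\,dx,$$
*where $Z>0$ depends only on $m$, $k$ and $q$.*

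The idea is to sum over the set of candidates preceding the window. A beta integral turns this sum into a product, most of which cancels.

PROOF. Write $[i]=(1-q^i)/(1-q)$ and $[i]!=[1]\cdots[i]$. For $0\le i\le n$, let
$$M_i=\int_0^\infty\frac{t^i\,dt}{\prod_{j=0}^{n+1}(1+q^jt)},$$
a case of Ramanujan's beta integral [1]. For $i<n$, cancel $1+t$ in $M_i+M_{i+1}$ and substitute $t\mapsto t/q$. This gives $M_i+M_{i+1}=q^{-i-1}(M_i+q^{n+1}M_{i+1})$, so
$$\frac{M_{i+1}}{M_i}=q^{-i-1}\frac{[i+1]}{[n-i]},\qquad M_i\propto[i]!\,[n-i]!\,q^{-i(i+1)/2}.\tag{1}$$

Put $r=k+1$ and $n=m-r$. For $c\notin W$, let $s(c)=|\{i:w_i<c\}|$. Consider ballots that list a set $A$ of size $a$, then $W$, then the remaining set $B$. The internal orders of $A$ and $B$ contribute total weight $[a]!\,[n-a]!$. There are $\sum_{c\in A}(c-s(c))-a(a+1)/2$ inversions between $A$ and $B$. The number between $W$ and $A\cup B$ is
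$$\sum_{c\in A}s(c)+\sum_{c\in B}(r-s(c))=\sum_iw_i-\frac{r(r+1)}2+\sum_{c\in A}(2s(c)-r).$$
By (1), followed by the substitution $t\mapsto q^rt$,
$$N(W)\propto q^{\operatorname{inv}(W)+\sum w_i}\sum_A M_{|A|}\prod_{c\in A}q^{c+s(c)-r}
\propto q^{\operatorname{inv}(W)+\sum w_i}\int_0^\infty\frac{\prod_{c\notin W}(1+tq^{c+s(c)})}{\prod_{j=r}^{m+1}(1+tq^j)}\,dt.$$
The exponents $c+s(c)$ run through $1,\dots,m+r$, omitting the pairs $w_i+i-1,\ w_i+i$. The integrand is therefore
$$\frac{\prod_{j=1}^k(1+tq^j)(1+tq^{m+1+j})}{\prod_{i=1}^{k+1}(1+tq^{w_i+i-1})(1+tq^{w_i+i})}.$$
Now set $t=e^{\phi x}$, so that $1+tq^j=2e^{\phi(x-j)/2}\operatorname{ch}(x-j)$. The exponential factors in $x$ cancel against $dt$, and those in the $w_i$ cancel $q^{\sum w_i}$. □

By Theorem 1, the comparison of successors depends only on the set of candidates in the context. We write contexts in sorted order, and allow real vectors $S=(s_1,\dots,s_k)$ with $s_{i+1}\ge s_i+1$. Define
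$$G_S(x)=P(x)\prod_{i=1}^kg(x-s_i-i+1),\qquad F_S(c)=\int G_S(x)g(x-c-k)\,dx.$$
For candidates $c>s_k$, the probability $N(S,c)$ is proportional to $F_S(c)$. Neighbouring successors are compared by
$$D_S(c)=F_S(c)-F_S(c-1)=\int G_S(x)\kappa(x-c-k)\,dx,\tag{2}$$
where
$$\kappa(y)=\frac{2\operatorname{sh}(1)\operatorname{sh}(y)}{\operatorname{ch}(y-1)\operatorname{ch}(y)\operatorname{ch}(y+1)}$$
is odd, and positive for $y>0$.

**LEMMA 2.** *Let $S$ have entries in $[1,m]$.*

*(a) $G_S$ increases strictly up to some point of $[-\infty,\infty]$ and decreases strictly after it. If $D_S(c)\ge0$, then $D_S(c')>0$ for all $c'<c$.*

*(b) Let $\delta\ge0$, $S'\ne S$, and $s_i'\ge s_i+\delta$ for all $i$. If $D_S(c)\ge0$, then $D_{S'}(c+\delta)>0$.*

*(c) If $S$ consists of candidates and $D_S(u)>0$, then $N(S,c)$ is strictly increasing over the candidates $c\le u$ outside $S$.*

PROOF. (a) Write $G_S(x)=\prod_{i=1}^{2k}\operatorname{ch}(x-p_i)/\operatorname{ch}(x-d_i)$, with both lists sorted. The $p_i$ are $1,\dots,k,m+2,\dots,m+k+1$. The $d_i$ lie in $[1,m+k]$ and are at least $1$ apart. Hence $p_i\le d_i$ for $i\le k$, and $d_i<p_i$ for $i>k$. The function
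$$\omega=\sum_{i\le k}\mathbf 1_{[p_i,d_i)}-\sum_{i>k}\mathbf 1_{[d_i,p_i)}$$
has type $(+,-)$, and
$$(\ln G_S)'(x)=\frac{\phi^2}4\int\frac{\omega(u)}{\operatorname{ch}(u-x)^2}\,du.\tag{3}$$
Lemma 1(b) gives the first claim. Applied to $F_S'(c)=\int G_S'(x)g(x-c-k)\,dx$, it shows that $F_S$ has the same shape, which gives the second.

(b) The ratio $G_{S'}(x+\delta)/G_S(x)$ is strictly increasing, by strict log-convexity of $P$ and strict log-concavity of $g$. Apply Lemma 1(a) to (2).

(c) For an integer $c$, let $H(c)$ be the integral in Theorem 1 for the sorted multiset $S\cup\{c\}$. Suppose that $p$ members of $S$ are at least $c$, and obtain $S'$ by adding $1$ to each of them. Both $c-1$ and $c$ can be inserted into $S$ at position $k+1-p$, so
$$H(c)-H(c-1)=D_{S'}(c-p).$$
By (a) and (b), this is positive for $c\le u$. The remaining factor $q^{\operatorname{inv}(S,c)}$ is nondecreasing in $c$. □

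### 3.3 The Shape of the Limit

**THEOREM 2.** *For every Mallows model and every order $k\ge1$, each limiting sequence increases until it reaches $m$ and decreases afterwards.*

The proof shows that once the tree skips a candidate, Lemma 2(b) keeps it moving toward the bottom. On the way back, every context is at least as bad as the one that skipped the worst remaining candidate.

PROOF. Suppose that $\pi$ is not the identity. Let $1,\dots,h$ be its longest correct prefix, so $k\le h\le m-2$, and let $\pi_r=m$. Write $S_j$ for the context after $j$ entries. We claim that
$$\pi_1<\dots<\pi_{j+1}\quad\text{and}\quad D_{S_j}(\pi_{j+1})\ge0\qquad(h\le j<r).\tag{4}$$
For $j=h$, the candidate $\pi_{h+1}-1>h$ was available and was not chosen, which gives (4).

Suppose (4) holds for $j-1$, with $j<r$. Then $S_j\ge S_{j-1}+1$ coordinatewise, so $D_{S_j}(\pi_j+1)>0$ by Lemma 2(b). Since $\pi_j+1$ is available, Lemma 2(c) gives $\pi_{j+1}\ge\pi_j+1$. In the case of equality, (4) follows. Otherwise it follows because $\pi_{j+1}-1>\pi_j$ was available.

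Now let $r\le j<m$, and assume that each entry after $\pi_r$ so far was the largest available candidate. Let $u$ be the largest candidate still available. Choose $l$ with $h\le l<r$ and $\pi_l<u<\pi_{l+1}$. All of $\pi_{l+1},\dots,\pi_j$ exceed $u$. Thus $S_j$ arises from $S_l$ by replacing one or more of its smallest members with candidates above $\pi_l$. By (4) and Lemma 2(b), $D_{S_j}(\pi_{l+1})>0$. Lemma 2(c) then gives $\pi_{j+1}=u$. □

In particular, the first candidate that the tree skips is the one it ranks last.

### 3.4 Consistency

Let $B_a=(a-k+1,\dots,a)$ and $\Delta_a=D_{B_a}(a+2)$. Suppose that the tree has listed $1,\dots,a$, with $k\le a\le m-2$. By Lemma 2(a), it next selects $a+1$ if $\Delta_a<0$, and it skips $a+1$ if $\Delta_a>0$. By Lemma 2(b), $\Delta_a\ge0$ implies $\Delta_{a'}>0$ for all real $a'>a$. Therefore the tree is consistent if $\Delta_{m-2}<0$ and inconsistent if $\Delta_{m-2}>0$.

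**THEOREM 3.** *Consider a tree of order $k\ge1$ trained on a Mallows model.*

*(a) If $q+q^{k+1}\le1$, it is consistent for every $m$. Otherwise it is inconsistent for all sufficiently large $m$.*

*(b) Every limiting sequence begins with $1,\dots,h_0$, where $h_0=\lfloor(m+k+3)/2\rfloor$. For fixed $m,k$ and all $q$ sufficiently close to $1$, the only limiting sequence is*
$$1,2,\dots,h_0,\ m,m-1,\dots,h_0+1.$$
*In particular, the tree is consistent for every $q$ if and only if $m\le k+5$.*

PROOF. (a) Cancelling common factors in (2) shows that $\Delta_{m-2}$ is a positive multiple of
$$\int\frac{\operatorname{sh}(x-m-k)\prod_{j=1}^k\operatorname{ch}(x-j)}{\prod_{j=m-k-1}^{m+1}\operatorname{ch}(x-j)}\,dx.$$
With $t=e^{\phi(x-m+k+1)}$, this becomes a positive multiple of
$$J_m=\int_0^\infty\frac{t^k(q^{2k+1}t-1)}{\prod_{j=0}^{k+2}(1+q^jt)}\ \prod_{j=1}^k\Bigl(1+\frac{q^{m-k-1-j}}t\Bigr)\,dt.\tag{5}$$
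Let $J_\infty$ be the same integral without the last product. By (1) with $n=k+1$,
$$J_\infty=M_k\,(q^k[k+1]-1)=M_k\,[k]\,(q+q^{k+1}-1).$$
The omitted product is positive and strictly decreasing in $t$. Hence $J_\infty\le0$ implies $J_m<0$, by Lemma 1(a). If $J_\infty>0$, dominated convergence gives $J_m>0$ for all large $m$.

(b) Let $a_0=(m+k+1)/2$. The function $G_{B_{a_0}}$ is symmetric about $a_0+\frac12$, so by Lemma 2(a) it decreases strictly with distance from that point. The odd kernel defining $\Delta_{a_0}$ is centred further right, at $a_0+k+2$. Thus $\Delta_{a_0}<0$, and so $\Delta_a<0$ for $k\le a\le a_0$. The first $\lfloor a_0\rfloor+1=h_0$ entries are therefore correct. This determines the whole ranking when $h_0\ge m-1$, that is, when $m\le k+5$.

Otherwise take $S=B_{h_0}$ in (3). Here $\omega$ does not depend on $\phi$, and $\int\omega=\sum_i(d_i-p_i)=2k(h_0-a_0)>0$. On the support of $\omega$, the kernel $\operatorname{ch}(u-x)^{-2}$ varies by a factor of at most $e^{\phi(m+k)}$, whatever $x$ is. For small $\phi$, it follows that $G_S$ is strictly increasing everywhere. Then $D_S>0$ everywhere, and the next entry is $m$. Theorem 2 determines the rest. □

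For a first-order tree, the threshold in (a) is $q=(\sqrt5-1)/2$. In general, consistency for every $m$ requires windows of length at least $\ln(1-q)/\ln q$.

#### 3.4.1 Location of the Fold

To describe the error between these extremes, define
$$\Lambda(t)=\frac m2+\frac1\phi\operatorname{arsinh}\Bigl(\cosh\frac{\phi(m+1)}2\,\tanh\frac{\phi t}2\Bigr).$$
Equivalently, $\operatorname{sh}(2\Lambda(t)-m)=\operatorname{ch}(m+1)\operatorname{th}(t)$.

**THEOREM 4.** *Let $\pi$ be a limiting sequence for a Mallows model.*

*(a) For all $k\ge1$, $m\ge k+2$ and $\phi>0$, the candidate ranked last satisfies*
$$\Lambda(k)-\tfrac12\le\pi_m\le\Lambda(k+2)+\tfrac72.$$

*(b) If $k$ is fixed, $m\to\infty$ and $\phi\to0$, at any relative rates, then*
$$\operatorname{inv}(\pi)=\Bigl(\frac12+o(1)\Bigr)\min\Bigl\{\frac m2,\ \frac{\ln(1/\phi)}\phi\Bigr\}^2.$$

We use two lemmas. The first rules out early skips by a telescoping integral. The second shows that the tree takes long steps soon after the fold begins.

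**LEMMA 3.** *If $a$ is an integer with $k\le a\le m-2$ and $a\le\Lambda(k)-\frac32$, then $\Delta_a<0$.*

PROOF. Put $z=2a+2-m\le m-2$. If $z<k$, then $a<a_0$ and we are done, so assume $z\ge k$. Let $y=x-a-k-2$ and
$$w(x)=\frac{P(x)}{\prod_{j=a-k+1}^{a+k+3}\operatorname{ch}(x-j)},\qquad
U(x)=\frac{\prod_{j=1}^{k+1}\operatorname{ch}(x-j)\operatorname{ch}(x-m-1-j)}{\prod_{j=a-k+2}^{a+k+3}\operatorname{ch}(x-j)}.$$
Then $\Delta_a=2\operatorname{sh}(1)\int w\operatorname{sh}(y)\,dx$, and
$$U(x+1)=w(x)\operatorname{ch}(x)\operatorname{ch}(x-m-1)\operatorname{ch}(x-a-k-3),$$
$$U(x)=w(x)\operatorname{ch}(x-k-1)\operatorname{ch}(x-m-k-2)\operatorname{ch}(x-a+k-1).$$
Expand both triple products into sums. The terms in $3x$ agree, leaving
$$U(x+1)-U(x)=w(x)\operatorname{sh}(k+1)\bigl(\operatorname{ch}(k+1)\operatorname{sh}(y+z)-\operatorname{ch}(m+1)\operatorname{sh}(y+k)\bigr).$$
The left side integrates to $U(\infty)-U(-\infty)=2\operatorname{sh}((k+1)(z-k))\ge0$. Hence
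$$\alpha\int w\operatorname{ch}(y)\,dx+\gamma\int w\operatorname{sh}(y)\,dx\ge0,$$
where
$$\alpha=\operatorname{ch}(k+1)\operatorname{sh}(z)-\operatorname{ch}(m+1)\operatorname{sh}(k),\qquad
\gamma=\operatorname{ch}(k+1)\operatorname{ch}(z)-\operatorname{ch}(m+1)\operatorname{ch}(k).$$
The hypothesis gives $\operatorname{ch}(k+1)\operatorname{sh}(z)<\operatorname{ch}(k)\operatorname{sh}(z+1)\le\operatorname{ch}(m+1)\operatorname{sh}(k)$, so $\alpha<0$. Also $\gamma<0$, because $\operatorname{ch}(z)<\operatorname{ch}(m)$ and $\operatorname{ch}(k+1)/\operatorname{ch}(k)\le\operatorname{ch}(m+1)/\operatorname{ch}(m)$. Thus $\int w\operatorname{sh}(y)\,dx<0$. □

**LEMMA 4.** *If $a$ and $b\ge1$ are integers with $k\le a\le m-2b$ and $a\ge\Lambda(k+b+1)+\frac32$, then $D_{B_a}(a+b+1)>0$.*

PROOF. Let $G=G_{B_a}$, $x_0=a+b+k+1$ and $r=m-a-b$, so that $b\le r\le a+b$. By (2), it suffices to show that $G(x_0+y)>G(x_0-y)$ for all $y>0$. For an odd function $f$, define
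$$\mathcal Lf=\sum_{i=a+b+1}^{a+b+k}f(i)-\sum_{i=b+1}^{b+2k}f(i)+\sum_{i=-r}^{k-1-r}f(i).$$
Then $\ln G(x_0+y)-\ln G(x_0-y)=2\mathcal Lf_y$, where $f_y(i)=\operatorname{artanh}(\operatorname{th}(y)\operatorname{th}(i))$.

Use oddness to write $\mathcal Lf=\sum_{i\ge1}\nu_if(i)$. The third sum contributes positively only for $r<i\le k-1-r$. These indices lie in the range of the second sum and outside that of the first. It contributes negatively only for $i\le r$. So, with $i_0=\max\{a+b,b+2k\}$, we have $\nu_i\le0$ for $i\le i_0$ and $\nu_i\ge0$ for $i>i_0$. Since $f_y(i)/\operatorname{th}(i)$ is positive and increasing for $i>0$,
$$\mathcal Lf_y\ge\frac{f_y(i_0)}{\operatorname{th}(i_0)}\,\mathcal L\operatorname{th}.$$

It remains to show that $\mathcal L\operatorname{th}>0$. Comparing each sum with an integral gives
$$\frac\phi2\,\mathcal L\operatorname{th}>\ln\frac{\operatorname{ch}(a+b+k)\operatorname{ch}(b+1)\operatorname{ch}(k-r-1)}{\operatorname{ch}(a+b)\operatorname{ch}(b+2k+1)\operatorname{ch}(r+1)}.$$
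The numerator of this fraction minus its denominator equals
$$\operatorname{sh}(k)\bigl(\operatorname{ch}(k)\operatorname{sh}(2a-m+b-2)-\operatorname{ch}(m+1)\operatorname{sh}(k+b+1)\bigr).$$
This is nonnegative, since
$$\operatorname{ch}(k)\operatorname{sh}(2a-m+b-2)\ge\operatorname{ch}(k+b+1)\operatorname{sh}(2a-m-3)\ge\operatorname{ch}(m+1)\operatorname{sh}(k+b+1).$$
The last inequality is the hypothesis on $a$. □

PROOF OF THEOREM 4. (a) Let $h=\pi_m-1$. If $\pi$ is not the identity, Theorem 2 shows that the first skip follows $h$. Then $\Delta_h\ge0$, and Lemma 3 gives the lower bound. If $\pi$ is the identity, use $\Lambda(k)<\Lambda(m+1)=m+\frac12$.

For the upper bound, let $a=\lceil\Lambda(k+2)+\frac32\rceil$. We have $a\ge k$, since $\Lambda(k+2)\ge(m+k+2)/2$. If $a\le m-2$, Lemma 4 with $b=1$ gives $h\le a$. Otherwise $h\le m-1\le a$ anyway.

(b) Let $L$ be the minimum in the statement, so $L\to\infty$. We first check that $m-\Lambda(t)=(1+o(1))L$ for each fixed $t>0$. By passing to subsequences, there are two cases.

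- If $\phi m$ is bounded, then $\Lambda(t)=m/2+O(1)$, and eventually $L=m/2$.
- If $\phi m\to\infty$, then $\operatorname{arsinh}v=\max\{0,\ln v\}+O(1)$ gives $m-\Lambda(t)=L+O(1/\phi)$, and $1/\phi=o(L)$.

By (a), it follows that $m-h=(1+o(1))L$.

Let $R$ be the number of candidates above $h$ in the increasing part of $\pi$. Fix $b$. For a step $j+1>k$ in that part, put $a=\pi_{j-k+1}+k-1$, so that $S_j\ge B_a$. Whenever $\Lambda(k+b+1)+\frac32\le a\le m-2b$, Lemmas 4 and 2 give
$$\pi_{j+1}\ge a+b+1=\pi_{j-k+1}+k+b.$$
Only $o(L)$ values of $a$ in $[h,m]$ fall outside this range. Hence $R\le kL/b+o(L)$. As $b$ is arbitrary, $R=o(L)$.

Each skipped candidate $c$ follows all $m-c$ worse candidates, and there are no other inversions. Therefore $\binom{m-h}2-R(m-h)\le\operatorname{inv}(\pi)\le\binom{m-h}2$, which proves (b). □

For example, take $\phi=\beta/m$ with $\beta$ and $k$ fixed. The fraction of pairs that the tree inverts tends to $1/4$. The number of inversions in a single ballot is a sum of $m$ truncated geometric variables, with expectation at most $mq/(1-q)\le m^2/\beta$. For $\beta>8$ and large $m$, the aggregate of infinitely many ballots is thus further from the truth than one ballot is on average.

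### 3.5 Random Utility Models

Under a Mallows model, the top half of a limiting sequence is always correct. Gaussian utilities give no such guarantee.

**THEOREM 5.** *Fix $k\ge1$, $m\ge k+2$ and any means $\eta_1>\dots>\eta_m$. For all sufficiently large $\sigma$, the only limiting sequence for the Gaussian RUM is*
$$1,\dots,k,\ m,m-1,\dots,k+1.$$

PROOF. Let $\varepsilon=1/\sigma$, and let $e_1>\dots>e_m$ be the expected order statistics of $m$ standard normal variables, so that $e_j=-e_{m+1-j}$. Expanding the normal density in $\varepsilon$ gives
$$\Pr(\tau)=\frac1{m!}\Bigl(1+\varepsilon\sum_je_j\eta_{\tau_j}\Bigr)+O(\varepsilon^2).$$
Average over ballots that have the window $(S,c)$ in positions $j,\dots,j+k$. If the other candidates have average mean $\bar\eta$, they contribute $-\bar\eta\,(e_j+\dots+e_{j+k})$ to the sum. By symmetry, these contributions cancel when summed over $j$. Thus
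$$N(S,c)=\frac{(m-k-1)!}{m!}\Bigl(m-k+\varepsilon\gamma_S+\varepsilon\eta_c\sum_{j>k}e_j\Bigr)+O(\varepsilon^2),$$
where $\gamma_S$ does not depend on $c$. Since $\sum_{j>k}e_j<0$, for small $\varepsilon$ every context favours the worst available candidate. □

A fold also appears when the noise stays fixed and the number of candidates grows.

**THEOREM 6.** *Fix $k\ge1$ and $\sigma>0$, and let $\eta_c=(m+1-2c)/m$. As $m\to\infty$, every limiting sequence for the Gaussian RUM has Kendall distance $o(m^2)$ from*
$$1,\dots,\lfloor m/2\rfloor,\ m,m-1,\dots,\lfloor m/2\rfloor+1.$$
*In particular, the fraction of inverted pairs tends to $1/4$.*

The proof shows that the preferred successor lies further from the middle than the context does. In the top half, exclusion forces the tree to proceed in order. Soon after the middle, it reaches the bottom in a bounded number of steps and works back up.

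PROOF. Identify candidate $c$ with $y_c=-\eta_c\in(-1,1)$. A ballot sorts the negated utilities $X_c$ increasingly. Let $\psi$ be the $N(0,\sigma^2)$ density. Let $f_m(x)=\frac1m\sum_c\psi(x-y_c)$, with distribution function $\Phi_m$ and limit $f(x)=\frac12\int_{-1}^1\psi(x-y)\,dy$.

*Window probabilities.* For $W=(w_0,\dots,w_k)$,
$$N(W)=\int_{t_0<\dots<t_k}\prod_{i=0}^k\psi(t_i-w_i)\prod_{c\notin W}(1-p_c)\,dt,\qquad p_c=\Pr(t_0<X_c<t_k).$$
Substitute $u_i=m(\Phi_m(t_i)-\Phi_m(t_0))$ for $i\ge1$, noting that $\sum_cp_c=u_k$. Then $m^kN(W)$ is the integral of
$$R_m=e^{u_k}\prod_{c\notin W}(1-p_c)\prod_{i=0}^k\frac{\psi(t_i-w_i)}{f_m(t_i)}$$
against $f_m(t_0)e^{-u_k}\,dt_0\,du$, over $0<u_1<\dots<u_k<m(1-\Phi_m(t_0))$.

Integrating out the gaps between the $u_i$ shows that each $t_i$ has marginal density at most $f_m$ under this measure. Also $R_m\le e^{k+1}\prod_i\exp((2|t_i|+1)/\sigma^2)$. By Hölder's inequality, $R_m$ is bounded in $L^2$, uniformly in $m$ and $W$. For fixed $(t_0,u)$ we have $t_i\to t_0$ and $\max_cp_c\to0$. Uniform integrability, applied along convergent sequences of windows, now gives
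$$m^kN(W)=\int f(x)^{-k}\prod_{i=0}^k\psi(x-w_i)\,dx+o(1),$$
uniformly in $W$.

*The preferred successor.* If the context has mean $s$, then $\prod_{i<k}\psi(x-w_i)$ equals $\psi(x-s)^k$ times a factor independent of $x$ and bounded away from $0$ and $\infty$. So the tree selects an available $y$ that maximizes, up to a uniform $o(1)$ error,
$$K_s(y)=\int\Bigl(\frac{\psi(x-s)}{f(x)}\Bigr)^k\psi(x-y)\,dx.$$
The function $f(x)/\psi(x-s)$ is a mixture of exponentials and is strictly log-convex. By Lemma 1(b), $K_s$ has a unique maximizer $T(s)$ on $[-1,1]$ and is strictly monotone on each side of it. The map $T$ is continuous and odd. It is nondecreasing by Lemma 1(a), since $\psi(x-s')/\psi(x-s)$ is increasing for $s'>s$. For $s>0$,
$$K_s'(s)=\sigma^{-2}\int u\,\psi(u)^{k+1}f(s+u)^{-k}\,du>0,$$
because $f$ is even and strictly decreasing on $[0,\infty)$. Hence $T(s)>s$ on $(0,1)$, and $T=1$ in a neighbourhood of $1$.

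Fix a small $A>0$. By compactness there is $\delta=\delta_m\to0$, with $\delta\ge2/m$, such that the following hold for large $m$.

1. Any available candidate between $T(s)$ and the selected candidate, inclusive, is within $\delta$ of the selected candidate.
2. If some available candidate is within $o(1)$ of $T(s)$, so is the selected candidate.
3. $T(v-(2k+1)\delta)\ge v$ for all $v\in[A,1]$, and symmetrically on $[-1,-A]$.

These properties persist if $\delta$ is replaced by a larger sequence tending to zero. Let $s_j$ be the mean of the context after $j$ entries.

*The top half.* Let $v$ be the smallest available value. Initially, all listed values are at most $v+\delta$. While $v\le-A$, property 3 gives $T(s_j)\le v$, and property 1 shows that the next entry is also at most $v+\delta$. So the values up to $-A$ are listed in order, up to an error of $\delta$.

*The middle.* Let $z_j$ be the maximum of $A$ and the values listed so far. Let $J$ be the first subsequent time with $T(s_J)\ge z_J-\delta$. Before $J$, property 1 gives $z_{j+1}\le z_j+2\delta$. It also shows that whenever $z_j$ increases, no value in $[z_j-\delta,z_{j+1}-\delta)$ is available. By induction, all values in $[A,z_j-\delta)$ are listed, for $j\le J$.

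If the last $k$ entries at a time $j\le J$ are all at least $A$, it follows that $s_j\ge z_j-(2k+1)\delta$. Property 3 then forces $j=J$. At most $Am+1$ candidates lie in $(-A,A)$, so this phase lasts at most $k(Am+2)$ steps. For small $A$, then, $J$ exists and $z_J\le(2k+1)A+o(1)<\frac12$.

*The descent.* We claim that $T(s_j)\ge z_j-o(1)$ for any bounded number of steps after $J$. Suppose this holds at time $j$. Only boundedly many values above $z_J$ are listed, so by property 2 the next entry is $T(s_j)+o(1)=z_{j+1}-o(1)$. It replaces a context member that is at most $z_j$. Thus $s_{j+1}\ge s_j-o(1)$, and the claim holds at time $j+1$.

Consequently $s_{j+k}\ge z_j-o(1)$ and $z_{j+k+1}\ge T(z_j)-o(1)$. The iterates of $T$ starting at $A$ reach $1$ in finitely many steps. So after boundedly many further entries, every member of the context is $1-o(1)$. Enlarge $\delta$ so that all are at least $1-\delta$.

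*The return.* Let $u$ be the largest available value. Every context member is at least $u-\delta$. While $u\ge A$, property 3 gives $T(s_j)\ge u$, and property 1 shows that the next entry is also at least $u-\delta$. The remaining values above $A$ are thus listed in reverse order, up to an error of $\delta$.

The sequence therefore differs from the stated ranking on $O(kAm^2)+o(m^2)$ pairs. Letting $A\to0$ completes the proof. □

## 4. EVALUATION

We now apply the results to the settings examined in [4]. All figures are calculated, not simulated. Table 1 gives the thresholds of Theorem 3.

| Order $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Largest $q$ consistent for all $m$ (rounded) | 0.618 | 0.682 | 0.724 | 0.755 |
| Largest $m$ consistent for all $q$ | 6 | 7 | 8 | 9 |

*Table 1: Consistency thresholds under a Mallows model.*

The convergence plots in [4] use five candidates, with $q=0.5$ and $q=0.8$. With five candidates every order is consistent for every $q$, so those plots could not have revealed the fold. At $q=0.5$, every order is consistent for every $m$. At $q=0.8$, the smallest order that is consistent for every $m$ is $7$.

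For $k=1$, equations (1) and (5) show that $\Delta_{m-2}$ has the sign of
$$q^2+q-1-q^{m-2}(1+q-q^2).$$
At $q=0.8$ this is positive exactly when $m\ge7$. With seven candidates, the limit is $1,2,3,4,5,7,6$.

This example can be checked without Theorem 1. Consider ballots containing the window $(5,6)$ or $(5,7)$. Let $i$ of the candidates $1,\dots,4$ follow the window, and let $j$ of them follow the remaining member of $\{6,7\}$. Counting inversions shows that $N(5,7)-N(5,6)$ is a positive multiple of
$$q\sum_{0\le i\le j\le4}q^{2i+j}-\sum_{0\le j\le i\le4}q^{2i+j}.$$
At $q=0.8$ this is approximately $4.658-4.489>0$.

The error is much larger in bigger elections. For $m=100$, $q=0.95$ and $k=3$, we have $\Lambda(3)\approx59.6$ and $\Lambda(5)\approx65.1$. By Theorem 4, the candidate ranked last has true rank between 60 and 68.

The training counts do still determine the true ranking. By the exchange argument of Section 3.1, in both families $a<b$ holds exactly when $N(a,b)>N(b,a)$. The counts of adjacent pairs are sums of counts that the tree already collects. Comparing the two orientations of each pair is therefore a consistent replacement for the MPS.

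## 5. CONCLUSION AND FUTURE WORK

We have described the ranking selected by a restricted Markov tree that is trained by counting windows of complete ballots. Under Mallows noise, its errors always take the form of a single fold, and they are absent for all numbers of candidates exactly when $q+q^{k+1}\le1$. Under Gaussian noise, the bottom half is asymptotically reversed for evenly spaced means. With sufficiently large noise, everything after the first $k$ entries is reversed.

These results concern the greedy sequence in the limit of infinite data. We have not determined how many ballots are needed before the fold becomes visible, or how truncated ballots change its location. It also remains open how much the bias affects election outcomes when the MPS is used to impute partial ballots, and whether it persists when the tree is fitted by its renormalized likelihood.
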